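# Private Personalization Can Require Downloading the Hypernetwork

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypernetwork methods for personalized federated learning aim to serve clients that have little data, receive few bits, and keep their records private. We show that, in the worst case, these goals are incompatible already for linear regression and linear classification with Gaussian data.

We construct client environments whose optimal models have $\Theta(d)$ parameters and are generated by a linear hypernetwork from $l$-dimensional descriptors, where $1\ll l\ll d$. Even if the server knows the environment exactly, a protocol that beats trivial prediction by a constant on all of them must 1) use $\Omega(d)$ examples on the client, the order needed for training alone; or 2) send $\Omega(ld)$ bits to the client, the order of the number of hypernetwork weights; or 3) leak $\Omega(d)$ bits about the client's individual records.

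Differential privacy with standard parameters excludes the third option unless the first holds. For regression, each threshold is attained up to a logarithmic factor. The bound is information-theoretic and allows any number of rounds, unlimited computation and arbitrary predictors. Its proof rests on an entropy inequality for matrix–vector products, which we derive from Busemann's random simplex inequality.

## 1 Introduction

Personalized federated learning promises that a client with few examples can obtain a good model, because the server has learned what its clients have in common. This shared knowledge can be much larger than any one client's model, so it matters where it is stored.

PeFLL (Scott, Zakerinia and Lampert, 2024) stores it on the server, in a *hypernetwork*. A client receives a small embedding network, averages the embeddings of its examples, and exchanges this *descriptor* for a ready-to-use model. The hypernetwork is never transmitted, and the examples stay on the device. Scott et al. suggest making the descriptor differentially private by adding noise, and leave the resulting trade-offs open.

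Behind this lies a question about the whole approach: *can a client that protects its records always benefit from knowledge that is too large to download?* The client may reveal which model it needs, and it may upload as much as it likes. One might therefore expect that some combination of embeddings, noise and additional rounds preserves most of the benefit.

In this work we show that it need not preserve any constant fraction. **There are linear environments in which a private client must either download a number of bits proportional to the number of hypernetwork weights, or hold a constant fraction of the data needed to train alone.** Below both thresholds, its predictions are almost no better than guessing. In the same environments a non-private averaged descriptor works with $O(l)$ examples, and so does a perfectly private protocol with a large download. It is the combination of the two constraints that raises the requirement from $l$ to $d$.

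**The bound covers all interactive protocols**, including finetuning, repeated gradient exchange and participation in training, as long as the client's communication is differentially private in the statistical sense. It is also quantitative. Up to small remainder terms, **the explained variance is at most proportional to the sum of three fractions**: of the data needed for local training, of the hypernetwork downloaded, and of a record leaked.

## 2 Related Work

*Hypernetworks* on the server were used for personalization by Shamsian et al. (2021). Amosy et al. (2024) and Scott et al. (2024) compute their input by a forward pass on the client, and Xu et al. (2026) study a record-private variant. These works propose algorithms. We bound what any algorithm can achieve.

*Shared linear representations* are the standard theoretical model of personalization (Tripuraneni et al., 2021; Collins et al., 2021). They reduce the number of examples a client needs from order $d$ to order $l$. Jain et al. (2021) obtain privacy in this model by publishing the representation to all clients. Our result shows that a download of comparable size can be unavoidable.

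*Memorization.* Our measure of leakage is a relaxation of the excess memorization of Brown et al. (2021) and Feldman et al. (2025); see also arXiv:2612.46744. These works concern a single learner, without an interacting party that knows the environment. Auddy et al. (2026) study interaction in private regression when the features are split between parties.

*Communication complexity.* Separate budgets for the two directions go back to Miltersen et al. (1998). Interactive lower bounds for Gaussian correlation problems were proved by Hadar et al. (2019) and Sahasranand and Tyagi (2021), and for null-vector problems by Dagan et al. (2019). Our conclusion resembles the impossibility of nontrivial single-server information-theoretic private information retrieval (Chor et al., 1998). There the requested item must be hidden, whereas here the server may learn the client's entire distribution.

## 3 Setting and Results

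Logarithms are natural, and $K$ denotes universal constants that may change between occurrences. Fix dimensions $1\le l\le d$ and a signal strength $\kappa\ge1$.

**Environments.** Call $B\in\mathbb R^{d\times l}$ *admissible* if $\|B\|_F\le d$. It defines the linear hypernetwork
$$h_B(v)=(-Bv,\;v)\in\mathbb R^{d+l}.$$
A client from the environment $\mathcal T_B$ has a latent vector $w\sim\mathcal N(0,\frac\kappa l I_l)$. Its distribution $D_{B,w}$ generates labels $y$ and inputs $x=(a,z)$ by
$$a\sim\mathcal N(0,I_d),\qquad g\sim\mathcal N(0,I_l),\qquad z=B^\top a+yw+g, \tag{1}$$
where $a,g,y$ are independent. For *regression*, $y$ is standard Gaussian and the loss $\ell$ is the squared error. For *classification*, $y$ is a uniform sign and $\ell$ is the zero–one loss.

We have $\langle h_B(v),x\rangle=\langle v,yw+g\rangle$. The Bayes predictor is therefore the linear model $h_B(w/(1+\|w\|^2))$, or its sign for classification. Its loss is at most $1/(1+\|w\|^2)$, so its average loss $R^*$ is at most $2/\kappa$ when $l\ge4$. Ignoring the input gives loss $1$ for regression and $1/2$ for classification.

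**Protocols.** The server holds $B$, and the client holds $S\sim D_{B,w}^m$. They alternate messages, each drawn from a distribution that depends on the sender's input and the earlier messages. The client's messages come from arbitrary countable sets. The server sends one bit at a time and $C$ bits in total; we call $C$ the *download*. Finally, the client draws an arbitrary predictor $\hat f$ based on $S$ and the transcript $\tau$. Shared random bits can be supplied by the client at no cost.

The risk of a protocol is its worst expected loss on a future client,
$$R=\sup_{B\text{ admissible}}\ \mathbb E_{w,S,\hat f}\ \mathbb E_{(x,y)\sim D_{B,w}}\,\ell(\hat f(x),y).$$

**Privacy.** A protocol is *$(\varepsilon,\delta)$-private* if
$$\mathbb P(\tau\in E\mid B,S)\le e^\varepsilon\,\mathbb P(\tau\in E\mid B,S')+\delta$$
for all admissible $B$, all sets $E$, and all datasets $S,S'$ that differ in one record.

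Our main theorem needs only a weaker condition. A protocol has *leakage $(U,p)$* if the following holds for every admissible $B$ and every $w$. There is a set of pairs $(S,\tau)$ of probability at most $p$, depending measurably on $(B,w)$, such that $I(S;T)\le U$, where $T$ is an erasure symbol $\bot$ on this set and equals $\tau$ elsewhere.

Since $w$ is fixed in this definition, information about the client's distribution is not counted. Every $(\varepsilon,\delta)$-private protocol has leakage $((1+\varepsilon)m+1,\;2m\delta)$, by Lemma B.1.

### 3.1 Lower Bound

We can now state the main result. The proof is in Appendix A.

**Theorem 3.1.** *Consider any protocol with $m\ge1$ examples, download $C$ and leakage $(U,p)$. Put $\Lambda=\log(1+d/l)$ and*
$$\Phi=\frac md+\frac{C}{ld}+\frac Ud+\Big(\frac1l+\frac{l\Lambda}{d}+p\Lambda\Big).$$
*Then*
$$R\ge 1-K\kappa^2\,\Phi\quad\text{for regression},\qquad R\ge\tfrac12-K\kappa\sqrt\Phi\quad\text{for classification}.$$

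The terms in parentheses are small when $1\ll l\ll d$ and $p\ll1/\log d$. For private protocols, $U/d$ is of the same order as $m/d$, and only two options remain.

**Corollary 3.2.** *For every $\kappa\ge1$ there is $c>0$ with the following property. Let $1/c\le l\le cd$, $\varepsilon\le1$ and $\delta\le c/(m\log d)$. Every $(\varepsilon,\delta)$-private protocol with*
$$m\le cd\qquad\text{and}\qquad C\le c\,ld$$
*has $R\ge0.99$ for regression and $R\ge0.49$ for classification.*

**Discussion.** Take $\kappa=200$. The hypernetwork then generates models of average loss at most $0.01$, yet the private client can hardly beat guessing. When $l\gg\log d$, the permitted download has room for many complete models. The obstacle is finding out which one to send.

More training clients do not help, because the server already knows $B$. The bound also applies to a client that participates in training. If the other clients are independent draws from $\mathcal T_B$, the server can simulate them. In that case $C$ counts all bits that the client ever receives, and the privacy condition covers its entire transcript.

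The result is a worst-case statement. It uses correlated inputs, and it does not say that noisy descriptors fail on benign data. It also does not cover trusted aggregators or privacy that rests on computational assumptions, such as homomorphic encryption.

**Proof idea.** All information about $w$ is carried by the label-weighted average of the inputs, in which $w$ is masked by a product of $B^\top$ with a random vector. After revealing side information to both parties, the client holds a unit vector $u\in\mathbb R^{d-m}$, the server holds a matrix $M$, and the client has to learn $M^\top u$.

We draw $d-m$ independent copies of $u$ from its posterior. If little has leaked, they form a basis with a nearly typical determinant. Learning the product for each vector of this basis amounts to learning all of $M$. Hence each bit about one product costs about $d$ bits of download.

The difficulty is that $u$ and $M$ are strongly dependent, so the copies themselves carry information about $M$. We control this by the fact that communication cannot increase the mutual information between two inputs (Maurer, 1993; Ahlswede and Csiszár, 1993). With the sharp determinant inequality, the leading terms cancel.

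**Relation to previous work.** For their Gaussian problem, Feldman et al. (2025) prove that the necessary memorization is of order $d/m$. Against a private algorithm, which may leak $O(m)$, a bound of that form excludes only $m\ll\sqrt d$. The requirement in Theorem 3.1 does not decay until $m$ is of order $d$, and it persists through a download of order $ld$. The inequalities of Hadar et al. (2019) gain their strength from weak correlation between the inputs, which is unavailable here. Our basis argument is a real-valued relative of the classical analysis of inner products of independent sources over finite fields (Chor and Goldreich, 1988).

### 3.2 Matching Protocols

Each of the three resources suffices to overcome the bound. The proof is in Appendix C.

**Proposition 3.3.** *For regression with $d\ge2$, there are protocols with the following guarantees.*

1. *Training alone: without communication, $R\le R^*+4d/m$ for $m\ge6d$.*
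2. *Downloading the hypernetwork: with $C\le Kld\log d$ and no upload, hence perfect privacy, $R\le R^*+K\kappa^2(l/m+d^{-2})$.*
3. *Uploading an accurate descriptor: with one averaged descriptor and one returned model, each of at most $Kd\log d$ bits, $R\le R^*+K\kappa^2(l/m+d^{-2})$. The leakage is $(Kd\log d,\,0)$.*

**Discussion.** The third protocol has the form of PeFLL's prediction routine, with embedding $\phi(x,y)=yx$. Its descriptor has $d+l$ coordinates and must be accurate. The embedding $y(z-B^\top a)$ would give a descriptor with only $l$ coordinates, but it has as many weights as the hypernetwork. By Corollary 3.2, no choice of embedding or additional interaction gives a private client with $m\ll d$ examples a download of $o(ld)$ bits.

## 4 Conclusion

We have shown that few examples, a small download and statistical privacy of the client's records cannot be guaranteed together, even for linear models generated by a linear hypernetwork. For regression, the three thresholds are those of three elementary protocols, up to logarithmic factors. Guarantees for private server-side personalization must therefore use further assumptions on the data, a different trust model, or cryptography.

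## A Appendix - Lower Bound

We write $H$ for differential entropy and $\sigma$ for the uniform distribution on the unit sphere of $\mathbb R^n$, where $n\ge2$.

### A.1 Known Inequalities

**(F1) Random simplex inequality** (Busemann, 1953; in this form, Paouris and Pivovarov, 2013). Let $\xi_1,\dots,\xi_n$ be independent and uniform on a measurable subset of $\mathbb R^n$ that has the volume of the unit ball. Then $|\det(\xi_1,\dots,\xi_n)|$ stochastically dominates the same quantity for the unit ball.

**(F2) Gaussian strong data processing** (Polyanskiy and Wu, 2024, Chapter 33). Let the pairs $(X_j,X'_j)$ be i.i.d. and jointly Gaussian with correlation $\rho$. If $W$ is independent of $X'$ given $X$, then $I(X';W)\le\rho^2I(X;W)$.

**(F3) Communication does not increase dependence** (Maurer, 1993; Ahlswede and Csiszár, 1993). If $\tau$ is the transcript of a protocol on inputs $X,X'$, then $I(X;X'\mid\tau)\le I(X;X')$. Indeed, a message $t$ generated from $X$ and the past satisfies
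$$I(X;X'\mid t,\text{past})\le I(X,t;X'\mid\text{past})=I(X;X'\mid\text{past}),$$
and the same holds for the other party.

### A.2 An Entropy Inequality for Matrix–Vector Products

We first rewrite (F1) in terms of relative entropy.

**Lemma A.1.** *Let $X$ have $n$ independent columns with a common law $\nu$ on the sphere. Then*
$$\mathbb E\log|\det X|\ge-\frac n2-1-\log n-D_{\mathrm{KL}}(\nu\|\sigma).$$

*Proof.* First let $\nu=\sigma$. The squared determinant of a standard Gaussian matrix is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_n$, and its squared column norms have law $\chi^2_n$. Since $\log j-2/j\le\mathbb E\log\chi^2_j\le\log j$, normalizing the columns gives
$$\mathbb E_\sigma\log|\det X|\ge\frac12\log\frac{n!}{n^n}-\sum_{j=1}^n\frac1j\ge-\frac n2-1-\log n.$$

In general, we may assume that the divergence is finite. Let $f=d\nu/d\sigma$. The set $\{tu:\|u\|=1,\ 0\le t\le f(u)^{1/n}\}$ has the volume of the unit ball. If $u_i\sim\nu$ and $t_i$ is independent and uniform on $[0,1]$, then $\xi_i=(t_if(u_i))^{1/n}u_i$ is uniform on this set. Thus
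$$\mathbb E\log|\det(\xi_1,\dots,\xi_n)|=\mathbb E_\nu\log|\det X|+D_{\mathrm{KL}}(\nu\|\sigma)-1.$$
By (F1), the left side is at least its value for $f=1$, which is $\mathbb E_\sigma\log|\det X|-1$. ∎

The next lemma is the core of the argument.

**Lemma A.2.** *Let $u\sim\sigma$ and $0<\gamma<1$. Given $u$, let $M\in\mathbb R^{n\times k}$ have independent columns with law $\mathcal N(0,I_n-(1-\gamma^2)uu^\top)$, and put $s=M^\top u$. Let $W$ be any random variable for which $I(M;W\mid u)$ and $I(u;M,W)$ are finite. With $\Delta=I(u;M\mid W)-I(u;M)$,*
$$I(s;W\mid u)\le\frac{I(M;W\mid u)}n+\frac kn\,I(u;M,W)+\Big(1-\frac1n\Big)\Delta+k\Big(\frac{\gamma^2}2+\frac{2+\log n}n\Big).$$

*Proof.* Put $c_0=\frac12\log(2\pi e)$. Then
$$H(s\mid u)=k(c_0+\log\gamma),\qquad H(M\mid u)=k(nc_0+\log\gamma). \tag{2}$$
Because $\mathbb E\|M\|_F^2=k(n-1+\gamma^2)$, the Gaussian maximum entropy bound gives $H(M)\le knc_0-\frac k2(1-\gamma^2)$. Therefore
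$$I(u;M)\le-k\log\gamma-\frac k2(1-\gamma^2). \tag{3}$$

Given $(M,W)$, draw $u_1,\dots,u_n$ independently from the conditional law of $u$, and let $X$ have these columns. Applying Lemma A.1 conditionally yields
$$\mathbb E\log|\det X|\ge-\frac n2-1-\log n-I(u;M,W). \tag{4}$$
In particular, $X$ is almost surely invertible.

By conditional independence,
$$I(M;u_i\mid W,u_1,\dots,u_{i-1})\le I(M,u_1,\dots,u_{i-1};u_i\mid W)=I(M;u\mid W).$$
Summing over $i$ shows that $I(M;X\mid W)\le nI(M;u\mid W)$. This is finite by assumption, as are all entropies below. Hence
$$H(M\mid X,W)\ge H(M\mid W)-nI(M;u\mid W)=H(M\mid u,W)-(n-1)I(M;u\mid W). \tag{5}$$

Each triple $(u_i,M,W)$ has the law of $(u,M,W)$. Subadditivity of entropy and a linear change of variables give
$$nH(s\mid u,W)\ge H(M^\top X\mid X,W)=H(M\mid X,W)+k\,\mathbb E\log|\det X|.$$
Inserting (4) and (5) and dividing by $n$, we obtain
$$\begin{aligned}H(s\mid u,W)\ge{}&\Big[\frac{H(M\mid u)}n-\Big(1-\frac1n\Big)I(u;M)-\frac k2\Big]-\frac{I(M;W\mid u)}n\\&-\Big(1-\frac1n\Big)\Delta-\frac kn\big(1+\log n+I(u;M,W)\big).\end{aligned}$$
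By (2) and (3), the square bracket is at least
$$H(s\mid u)-\frac k2\Big(1-\Big(1-\frac1n\Big)(1-\gamma^2)\Big)\ge H(s\mid u)-\frac k2\Big(\gamma^2+\frac1n\Big).$$
Rearranging proves the claim. ∎

### A.3 Proof of Theorem 3.1

We may assume $l\ge2$, $d\ge8$ and $m\le d/2$. Otherwise $\Phi\ge1/8$, and the claim is trivial for large $K$. Put $n=d-m$ and $k=l-1$.

Draw $B$ with independent $\mathcal N(0,1/l)$ entries. Since $\mathbb E\|B\|_F^2=d$, it is inadmissible with probability at most $1/d$. In that case, let the server act as if $B=0$.

Let $\tilde w$ be a fresh draw from the conditional law of $w$ given $(B,S)$. Then $(B,\tilde w,S,\tau)$ has the law of $(B,w,S,\tau)$. Define $T$ by applying the erasure rule for $(B,\tilde w)$, and put $T=\bot$ if $B$ is inadmissible. Given $(B,S)$, the variable $T$ is independent of $w$. Moreover,
$$\mathbb P(T=\bot)\le p':=p+\frac1d,\qquad I(S;T\mid B)\le I(S;w\mid B)+U\le\kappa m+U. \tag{6}$$
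The last step uses $I(S;w\mid B)=\frac l2\mathbb E\log(1+\kappa\|Y\|^2/l)$, where $Y\in\mathbb R^m$ is the vector of training labels.

Write the test example as $((a_0,B^\top a_0+e),\,y_0)$, with $e=y_0w+g_0$.

**Part I: Reduction to one matrix–vector product.** Arrange the training inputs as rows. Multiply them from the left by an orthogonal matrix that depends only on $Y$ and has first row $Y^\top/\|Y\|$. The resulting rows $(\bar a_i,\bar z_i)$ satisfy
$$\bar z_1=B^\top\bar a_1+\|Y\|w+\bar g_1,\qquad\bar z_i=B^\top\bar a_i+\bar g_i\quad(i\ge2).$$
Here all $\bar a_i,\bar g_i$ are independent standard Gaussian vectors, independent of $(B,w,Y)$.

Let $P$ be the orthogonal projection onto the $m$-dimensional span of $a_0,\bar a_2,\dots,\bar a_m$, and identify the orthogonal complement with $\mathbb R^n$. Define
$$r=\|(I-P)\bar a_1\|,\qquad u=(I-P)\bar a_1/r,\qquad N=\sqrt l\,(I-P)B,$$
$$\mathcal F_0=\big(Y,\ a_0,\ (\bar a_i,\bar g_i)_{i\ge2},\ PB,\ P\bar a_1,\ r\big).$$
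Then $r^2\sim\chi^2_n$ is independent of $Y$. Given $\mathcal F_0$, the variables $u,N,w,\bar g_1$ are independent, $u\sim\sigma$, and $N$ is a standard Gaussian $n\times l$ matrix. Set
$$\zeta=\bar z_1-B^\top P\bar a_1=\frac r{\sqrt l}N^\top u+\|Y\|w+\bar g_1,\qquad\mathcal F=(\mathcal F_0,\zeta).$$
The law of $\zeta$ given $(\mathcal F_0,u)$ does not depend on $u$. So $u$ is still uniform given $\mathcal F$.

Given $(\mathcal F,u)$, the pair $(N^\top u,w)$ is Gaussian and independent of $(I-uu^\top)N$. Both conditional means are multiples of $\zeta$, and the centered coordinate pairs are i.i.d. Each coordinate of $w$ has conditional variance at most $\kappa/l$. Each coordinate of $N^\top u$ has conditional variance
$$\gamma^2=\frac{l+\kappa\|Y\|^2}{l+\kappa\|Y\|^2+r^2}.$$

Let $Q\in\mathbb R^{l\times k}$ be an orthonormal basis of $\zeta^\perp$, chosen as a function of $\zeta$, and put
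$$M=NQ,\qquad b=N\zeta/\|\zeta\|,\qquad s=M^\top u.$$
Since $Q^\top\zeta=0$, this construction has three properties.

* Given $\mathcal F$, the pair $(u,M)$ has the law in Lemma A.2.
* Given $(\mathcal F,u)$, the matrix $M$ is independent of $b$.
* $S$ is a function of $(\mathcal F,u)$, and $B$ is a function of $(\mathcal F,M,b)$. Conversely, $(\mathcal F,u,M,b)$ is a function of $(B,S,a_0)$.

We also need two estimates of $\gamma$:
$$\mathbb E\gamma^2\le\frac{l+\kappa m}{n-2},\qquad\log\frac1\gamma\le\Lambda+\frac{(r^2-n)^2}{16d^2}. \tag{7}$$
The first uses $\mathbb Er^{-2}=1/(n-2)$. The second follows from
$$2\log(1/\gamma)\le\log(1+r^2/l)\le2\Lambda+(r^2-2d)_+/(2d)$$
and $(r^2-2d)_+\le(r^2-n)^2/(4d)$. The last term in (7) has expectation at most $1/(8d)$.

**Part II: Information about the product.** Let $W=(T,b)$, and let $J$ be the indicator of $T=\bot$. We bound the three information terms of Lemma A.2, averaged over $\mathcal F$.

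*Download.* Given $(\mathcal F,u,b)$, the client's input is fixed, so its messages carry no further information about $M$. The server sends $C$ bits, and $T$ is a function of $(\tau,J)$. Hence
$$I(M;W\mid u,\mathcal F)=I(M;T\mid u,b,\mathcal F)\le C+1. \tag{8}$$

*Leakage.* By the chain rule,
$$I(u;M,W\mid\mathcal F)=I(u;N\mid\mathcal F)+I(u;T\mid B,\mathcal F).$$
By (7), the first summand is at most
$$I(u,\zeta;N\mid\mathcal F_0)=I(\zeta;N\mid u,\mathcal F_0)=l\,\mathbb E\log(1/\gamma)\le l\Lambda+1.$$
The second is at most $I(S;T\mid B,a_0)=I(S;T\mid B)$, because $(\mathcal F,u)$ is a function of $(B,S,a_0)$. With (6),
$$I(u;M,W\mid\mathcal F)\le l\Lambda+1+\kappa m+U. \tag{9}$$

*Dependence.* Split $I(u;M\mid T,b,\mathcal F)$ into the contributions of $J=0$ and $J=1$. The first is at most
$$\begin{aligned}I(u;M\mid\tau,J,b,\mathcal F)&\le I(u;M\mid\tau,b,\mathcal F)+1\\&\le I(u;M\mid b,\mathcal F)+1\le I(u;M\mid\mathcal F)+1.\end{aligned}$$
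The middle step is (F3), since given $(b,\mathcal F)$ the parties run a protocol on the inputs $u$ and $M$. The last step uses that $b$ and $M$ are independent given $(u,\mathcal F)$.

For the second contribution, let $q=\mathbb P(J=1\mid b,\mathcal F)$. Given $(b,\mathcal F)$, the pair $(u,M)$ has density at most $\gamma^{-k}$ with respect to the product of the conditional law of $u$ and the standard Gaussian law. After conditioning on $J=1$, the density is at most $\gamma^{-k}/q$. Mutual information is at most the divergence from any product measure. By (6) and (7), this contribution is therefore at most
$$\mathbb E\big[qk\log(1/\gamma)+q\log(1/q)\big]\le p'l\Lambda+1.$$
Together,
$$I(u;M\mid W,\mathcal F)-I(u;M\mid\mathcal F)\le2+p'l\Lambda. \tag{10}$$

By (8) and (9), Lemma A.2 applies for almost every value of $\mathcal F$. Averaging it and inserting (7)–(10) gives
$$\begin{aligned}I(s;W\mid u,\mathcal F)\le{}&\frac{C+1}n+\frac ln(l\Lambda+1+\kappa m+U)+2+p'l\Lambda\\&+l\Big(\frac{l+\kappa m}{2(n-2)}+\frac{2+\log n}n\Big).\end{aligned}$$
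We have $n-2\ge d/4$, $\Lambda\ge\log2$ and $l\Lambda\ge\log(1+d)$. Consequently,
$$I(s;W\mid u,\mathcal F)\le K\kappa\,l\,\Phi. \tag{11}$$

**Part III: Information about the test label.** Let $\mathcal V=(\mathcal F,u,W)$. It is independent of $y_0$, so
$$\iota:=I(y_0;e,\mathcal V)=I(y_0;e\mid\mathcal V)\le\mathbb E\,D_{\mathrm{KL}}\big(P_{e\mid y_0,\mathcal V}\,\|\,\mathcal N(0,I_l)\big).$$
Split $w=(w',w'')$ and $e=(e',e'')$ into their components along $Q$ and along $\zeta/\|\zeta\|$.

Recall that $T$ is independent of $w$ given $(B,S)$. Thus, given $(\mathcal V,M)$, the components $w'$ and $w''$ are independent. The law of $w'$ depends only on $(\mathcal F,s)$, and that of $w''$ only on $(\mathcal F,\langle b,u\rangle)$. It follows that $e'$ and $e''$ are independent given $(y_0,\mathcal V)$, so the divergence is a sum of two parts.

By convexity, the part of $e''$ is at most $\frac12\mathbb E(w'')^2$. Gaussian conditioning gives
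$$\mathbb E(w'')^2\le\frac\kappa l+\mathbb E\big\|\mathbb E[w\mid\mathcal F,u]\big\|^2=\frac\kappa l+\mathbb E\frac{\kappa^2\|Y\|^2}{l+\kappa\|Y\|^2+r^2}\le\frac\kappa l+\frac{\kappa^2m}{n-2}.$$

The part of $e'$ equals
$$I(e';W\mid y_0,u,\mathcal F)+\mathbb E\,D_{\mathrm{KL}}\big(P_{e'\mid y_0,u,\mathcal F}\,\|\,\mathcal N(0,I_k)\big).$$
Given $(y_0,u,\mathcal F)$, the pairs $(s_j,e'_j)$ are i.i.d. centered Gaussian with squared correlation at most $\kappa y_0^2/l$, and $e'$ is independent of $W$ given $s$. Also, $y_0$ is independent of $(s,\mathcal V)$. By (F2), the first summand is at most $\frac\kappa lI(s;W\mid u,\mathcal F)$.

The conditional law in the second summand is $\mathcal N(0,(1+t)I_k)$ with $0\le t\le\kappa y_0^2/l$. Its divergence is $\frac k2(t-\log(1+t))\le kt^2/4$, whose mean is at most $3\kappa^2/(4l)$. Adding these bounds and using (11),
$$\iota\le K\kappa^2\Phi. \tag{12}$$

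**Combination.** Let $\hat y$ be the client's prediction if $T\ne\bot$. Otherwise, let $\hat y=0$ for regression and $\hat y=1$ for classification. Since $y_0$ is independent of $T$, the expected loss of $\hat y$ is at most $R+p'$.

The variable $\mathcal V$ determines $S$, $T$, $a_0$ and $B^\top a_0$. So $\hat y$ can be generated from $(e,\mathcal V)$, and $I(y_0;\hat y)\le\iota$.

For regression, the Gaussian maximum entropy bound gives
$$\mathbb E(\hat y-y_0)^2\ge\exp(-2\iota)\ge1-2\iota.$$
For classification, Pinsker's inequality gives
$$\mathbb P(\hat y\ne y_0)\ge\tfrac12-\sqrt{\iota/2}.$$
We have $p'\le K\Phi$, and we may assume $\Phi\le1$. Inserting (12) proves both claims. ∎

## B Appendix - Privacy

The following lemma is a simple version of the known link between differential privacy and max-information (Rogers et al., 2016).

**Lemma B.1.** *Every $(\varepsilon,\delta)$-private protocol has leakage $((1+\varepsilon)m+1,\;2m\delta)$.*

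*Proof.* Fix $B$ and $w$, and let $P_i$ be the law of $\tau$ given the first $i$ records. The records are independent, so averaging the privacy condition gives $P_i(E)\le e^\varepsilon P_{i-1}(E)+\delta$ for every $E$.

For $E_i=\{t:P_i(t)>e^{1+\varepsilon}P_{i-1}(t)\}$, this implies $P_i(E_i)\le e^{-1}P_i(E_i)+\delta$. Hence $P_i(E_i)\le2\delta$. By a union bound,
$$P_m(\tau)\le e^{(1+\varepsilon)m}P_0(\tau)$$
except with probability $2m\delta$. Erase the transcript when this inequality fails.

For every $S$, the law of $T$ then has density at most $2e^{(1+\varepsilon)m}$ with respect to the equal mixture of $P_0$ and the point mass at $\bot$. Thus $I(S;T)\le(1+\varepsilon)m+\log2$. ∎

**Proof of Corollary 3.2.** Use $U=2m+1\le3m$ and $p=2m\delta$ in Theorem 3.1. Since $\Lambda\le2\log d$ and $t\log(1+1/t)$ is increasing, the assumptions give
$$\Phi\le10c+c\log(1+1/c).$$
The right side tends to zero with $c$. ∎

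## C Appendix - Matching Protocols

**Proof of Proposition 3.3.** For the first protocol, use ordinary least squares. The regression model is well specified, with nonsingular Gaussian design and residual variance at most one. By the inverse Wishart mean, the expected excess loss is at most $(d+l)/(m-d-l-1)\le4d/m$.

For the other two, let $\psi(v)=v/(1+\|v\|^2)$. This map is $1$-Lipschitz and has norm at most $1/2$. Define
$$(\bar a,\bar z)=\frac1m\sum_{i=1}^my_ix_i,\qquad\hat w=\bar z-B^\top\bar a=\frac1m\sum_{i=1}^m(y_i^2w+y_ig_i).$$
Given $w$, we have $\mathbb E\|\hat w-w\|^2=(2\|w\|^2+l)/m$. For any vector $v$, the excess loss of $h_B(\psi(v))$ is at most
$$(1+\|w\|^2)\min\{1,\|v-w\|^2\}. \tag{13}$$
Since $\mathbb E(1+\|w\|^2)^2\le K\kappa^2$, the model $h_B(\psi(\hat w))$ has expected excess loss at most $K\kappa^2l/m$.

In the second protocol, the server sends $B$ and the client computes this model. In the third, the client sends $(\bar a,\bar z)$ and the server returns the model. Every transmitted number is clipped to $[-d^2,d^2]$ and rounded to a multiple of $d^{-4}$, which takes $K\log d$ bits. The leakage is at most the entropy of the transcript given $B$, so it is at most the length of the upload.

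It remains to bound the effect of clipping and rounding. In the second protocol nothing is clipped, and $B$ changes by at most $d^{-3}$ in Frobenius norm. This changes $\hat w$, and the prediction for any fixed descriptor of norm at most one, by at most $d^{-6}$ in mean square.

In the third protocol, given $w$, both $\mathbb E\|x\|^2$ and $\mathbb E\|(\bar a,\bar z)\|^2$ are at most $3(d^2+\|w\|^2)$. The upload is therefore clipped with probability at most $3(1+\|w\|^2)/d^2$. Without clipping, rounding changes $\hat w$ by at most $K/d$. The returned model is never clipped, and rounding changes its prediction by at most $K(1+\|w\|^2)/d^2$ in mean square.

By (13) and the triangle inequality in $L^2$, both protocols have excess risk at most $K\kappa^2(l/m+d^{-2})$. ∎
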